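# Long random prompts can replace large output weights in in-context learning of simple linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transformer with linear self-attention can evaluate the least squares prediction of a simple regression task by dividing with layer normalization. Known constructions of this kind become exact only as an output weight diverges. We show that long random prompts make this unnecessary. We consider Gaussian prompts with $N$ samples, and the mean squared error restricted to least squares predictions in $[-1,1]$. We construct unmasked $L$-layer transformers whose weights do not depend on $N$ and whose error is $O(N^{-\kappa})$ with $\kappa=2^{2^{\Omega(L)}}$. They use exact arithmetic, normalization without a stabilizing constant, and width doubly exponential in $L$. We then prove that this growth of $\kappa$ is optimal. For large $N$, every $L$-layer transformer of this architecture, of any width, has error at least $(NB)^{-2^{2^{O(L)}}}$, where $B\ge1$ measures the $\ell_1$ norm of the output weights. If the query is masked and $L$ and $B$ are bounded, the error cannot tend to zero at all.

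## 1 Introduction

A transformer learns in context when it solves a new task from the examples in its prompt, with no change of weights [1]. Linear regression is the standard test case for asking which algorithms can be carried out in this way, and at what cost.

[2] observed that trained transformers predict much like least squares, and [3] realized a gradient descent step by one linear self-attention layer. [4] showed that one such layer, adapted to the input covariance, approaches the best linear predictor on long prompts. When the covariance is not known in advance, iterative constructions pay for accuracy with depth. Error $\eta$ takes $O(\log(1/\eta))$ layers with gradient descent [5] and $O(\log\log(1/\eta))$ layers with Newton's iteration [6, 7].

[8] found that layer normalization can perform a division. Building on this, [9] evaluated the closed form solution of simple regression with two layers, and [10] added a mask so that the number $N$ of samples need not be large. These constructions pay for accuracy with weights. Their output weight is $RN$, and both papers regard a large $R$ as essential, although their experiments penalize the $\ell_1$ norm of the output weights. For counting with one normalized attention layer, [11] proved that such growth is unavoidable. In a related direction, [12] argued that the bias of a fixed softmax transformer should not be expected to vanish as the prompt grows.

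We ask how accurate the architecture of [9] can be when its output weights are limited. We use the prompt distribution of the experiment in [9]. Let $\mathcal E_N$ be the mean squared distance to the least squares prediction, counted when that prediction lies in $[-1,1]$. Let $B$ be the scaled $\ell_1$ norm of the output weights, defined in Section 2.4. We prove three results.

- **Fixed weights achieve every polynomial rate** (Theorem 1). One transformer with $3j+10$ layers and $B<3$ has $\mathcal E_N=O(N^{-2^{2^j}/2})$. Its width is doubly exponential in $j$. With width $O(j+1)$, $j+7$ layers give $O(N^{-2^j/2})$. Both use exact normalization, with the zero vector mapped to zero.
- **The mask makes this impossible** (Theorem 2). With the mask of [10], $\mathcal E_N$ stays above a positive constant whenever the depth and $B$ are bounded.
- **The doubly exponential exponent is optimal** (Theorem 3). For large $N$, every $L$-layer transformer has $\mathcal E_N\ge(NB)^{-2^{2^{O(L)}}}$. The width, the number of heads and all inner weights may depend arbitrarily on $N$.

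Thus, with bounded $B$, the rate $N^{-\kappa}$ takes $\Theta(\log\log\kappa)$ layers. The influence of the query on the sample rows, which [9] treats as an error and [10] removes, is what makes convergence possible.

The construction uses the samples as a table for inverting the last normalization. The table is read by inverse distance weighting [13], a form of which was connected to in-context learning in [14]. The use of exact normalization to amplify small signals appears in [15]. The main tool for Theorem 3 compares a long random prompt with a weighted prompt of bounded length. It is a probabilistic relative of Carathéodory's theorem, and we apply it through an argument of Kac–Rice type.

Section 2 fixes the setting, Section 3 gives the construction, and Section 4 gives the lower bounds. Section 5 lists the remaining questions. The appendices prove the comparison lemma.

## 2 Problem setting

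### 2.1 Notations

$A[n,:]$ is the $n$-th row of a matrix $A$. We write $|\cdot|$ for the Euclidean norm of a vector and for the Lebesgue measure of a set. The letter $C$ denotes constants that depend only on the depth $L$ and the noise level $\sigma$. The constant in $2^{O(L)}$ is absolute.

### 2.2 Setting of in-context learning

The prompt $P$ has rows $(1,x_n,y_n)$ for $n=1,\dots,N$, with $N\ge2$, followed by the query row $(1,u,0)$. We put $z_n=(x_n,y_n)$ and assume
$$y_n=\theta_0+\theta_1x_n+\sigma Z_n,$$
where $\sigma>0$ is fixed and $\theta_0,\theta_1,u,x_n,Z_n$ are independent standard normal variables. Let $S_x,S_y,S_{xx},S_{xy}$ be the sums of $x_n,y_n,x_n^2,x_ny_n$ over $n\le N$. The least squares prediction at $u$ is
$$\hat y=\frac{S_yS_{xx}-S_xS_{xy}+u\,(NS_{xy}-S_xS_y)}{NS_{xx}-S_x^2}.\tag{1}$$
Its slope in $u$ is denoted by $\beta$.

### 2.3 Transformer structure

The transformer of [9] has width $D$, depth $L$ and $K$ heads. An affine map applied to each row of $P$ gives the $(N+1)\times D$ matrix $Q_1$. For $l=1,\dots,L$,
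$$H_l=\sum_{k=1}^K(Q_lW_{l,k,3})(W_{l,k,1}\,Q_l^\top Q_l\,W_{l,k,2}),\qquad Q_{l+1}[n,:]=Q_l[n,:]+\mathrm{LN}_l(H_l[n,:]).$$
The weight matrices are $D\times D$, and
$$\mathrm{LN}_l(h)=\frac{h^\circ}{\sqrt{|h^\circ|^2/D+\varepsilon_l}},$$
where $h^\circ$ is $h$ minus the mean of its entries. The output is
$$F=W_{\rm out}^\top\mathrm{vec}(Q_{L+1})+b_{\rm out}.$$

As in [9], our construction takes $\varepsilon_l=0$. If then $h^\circ=0$, we set $\mathrm{LN}_l(h)=0$, which is the limit as $\varepsilon_l\downarrow0$. The lower bounds allow any $\varepsilon_l\ge0$. The *masked* transformer of [10] forms $Q_l^\top Q_l$ from the first $N$ rows only.

### 2.4 Error and size of the output weights

We define
$$\mathcal E_N=\mathbb E\big[(F-\hat y)^2\,\mathbf 1\{|\hat y|\le1\}\big],\qquad B=\max\{1,\sqrt D\,\|W_{\rm out}\|_1\}.$$
The entries of $\mathrm{LN}_l(h)$ are at most $\sqrt D$ in absolute value. Hence $F$ differs from an affine function of the prompt by at most $LB$; see [16] for a similar observation. This is why we restrict the range of $\hat y$. Our lower bounds also hold for the unrestricted error, since it is larger.

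## 3 A construction of transformer

We call a prompt *regular* if

- $y_n\neq0$ for all $n\le N$,
- none of $x_1,\dots,x_N,u$ is a dyadic rational, and
- every subinterval of $[-1,1]$ of length $N^{-3/4}$ contains some $x_n$.

Until Section 3.5, the prompt is regular, $N$ is large and $|\hat y|\le1$. We put $t=\hat y/2$.

A normalization can only return a vector of fixed length. We therefore aim at the unit vector
$$\mathbf t=(\sqrt{1-t^2},\,t).$$
The difficulty is to obtain its first entry.

### 3.1 Input embedding and operation of one layer

The embedding copies $(1,x,y)$ into the first three columns and leaves the others zero. A *register* is a fixed linear combination of columns. We write $\langle\cdot\rangle$ for the sum over all $N+1$ rows.

Let $a,b,c$ be registers. A head with rank-one weight matrices can add $a\langle bc\rangle$, times any fixed vector, to each row of $H_l$. Now let $h$ be a vector whose entries are fixed linear combinations of such terms. We write $(h,-h)$ into unused columns and zero elsewhere. The row mean is zero, so the normalization returns $\sqrt{D/2}\,(h,-h)/|h|$.

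Hence **one layer creates the registers $h/|h|$ and preserves all earlier registers**. We specify each layer by giving $h$ up to a positive factor. Since $\langle1\cdot1\rangle=N+1$, any vector of registers is a possible $h$.

We say that $[1:a_1:\dots:a_k]$ is *shared* if some registers equal $\lambda(1,a_1,\dots,a_k)$ in every row, with the same $\lambda>0$. If $b$ and $c$ are constant across rows, then $\langle bc\rangle=(N+1)bc$. So the entries of $h$ may be any polynomials of degree at most three in $a_1,\dots,a_k$, homogenized with the leading entry.

### 3.2 Output of the first five layers

1. Taking $h=y$ gives $\operatorname{sign}y$, which vanishes exactly in the query row.
2. Taking $h=(1,\operatorname{sign}y)$ gives a first entry equal to $1$ in the query row and $1/\sqrt2$ elsewhere. So the indicator $e$ of the query row is a register.
3. Taking $h=(1,x)$ gives the unit vector $(c,s)=(1,x)/\sqrt{1+x^2}$ in each row.
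4. Taking $h=(\langle e\rangle,\langle1-e\rangle,\langle ex\rangle,\langle(1-e)x\rangle,\langle y\rangle,\langle xy\rangle,\langle x^2\rangle)$ shares
$$[1:N:u:S_x:S_y:S_{xy}:S_{xx}+u^2].$$
5. The numerator and the denominator of (1) have degree at most three in these quantities, and the denominator is positive. So the fifth layer shares $[1:t]$.

No approximation has been made so far.

### 3.3 Output of the sixth and seventh layers

The sixth layer takes $h=(c,\,s,\,N(s-t))$. Each of the coefficients $1,N,Nt$ is a product of an entry shared by layer 4 and an entry shared by layer 5. We obtain the registers $kc$ and $ks$, where
$$k=\big(1+N^2(s-t)^2\big)^{-1/2}.$$
The seventh layer takes
$$h=(\langle kc\cdot kc\rangle,\langle kc\cdot ks\rangle)=\sum_{n=1}^{N+1}k_n^2c_n\,(c_n,s_n).$$
It gives the same unit vector $(\hat c,\hat s)$ in every row, with $\hat c>0$.

We estimate its distance from $\mathbf t$. Since $|t|\le1/2$,
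$$\big|c_n-\sqrt{1-t^2}\big|=\frac{|s_n^2-t^2|}{c_n+\sqrt{1-t^2}}\le\sqrt3\,|s_n-t|,$$
so $|(c_n,s_n)-\mathbf t|\le2|s_n-t|$.

The function $x\mapsto s$ is 1-Lipschitz and takes the value $t$ at a point of $[-1/\sqrt3,1/\sqrt3]$. By regularity, some sample has $|s_n-t|\le N^{-3/4}$ and $c_n\ge1/\sqrt2$. Also, $k_n^2(s_n-t)^2\le N^{-2}$ for all $n$. Therefore
$$\sum_nk_n^2c_n\ge\frac1{3\sqrt N},\qquad\sum_nk_n^2c_n(s_n-t)^2\le\frac2N.$$
By the Cauchy–Schwarz inequality, the mean of the $(c_n,s_n)$ with weights $k_n^2c_n$ is within $2\sqrt6\,N^{-1/4}$ of $\mathbf t$. Normalizing at most doubles the distance to a unit vector, so
$$|(\hat c,\hat s)-\mathbf t|\le10N^{-1/4}.\tag2$$

### 3.4 Output of the further layers

We give two ways to continue.

**Narrow continuation.** Take $h=(1-\hat st,\ \hat ct)$, which is a Newton-type step on the unit circle. Its first entry is positive, and $|h|^2=\hat c^2+(\hat s-t)^2$. If $|\hat s-t|\le1/4$, then $\hat c^2\ge7/16$, and the new second entry $\hat s'=\hat ct/|h|$ satisfies
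$$|\hat s'-t|\le|t|\,\frac{(\hat s-t)^2}{2\hat c^2}\le(\hat s-t)^2.$$
After $j$ such layers, the error in $t$ is at most $(10N^{-1/4})^{2^j}$.

**Wide continuation.** Let $j\ge1$ and $M=2^j$. Put
$$\tau=\frac{1-t^2-\hat c^2}{\hat c^2},\qquad\text{so that}\qquad\sqrt{1-t^2}=\hat c\sqrt{1+\tau}.$$
By (2), $\tau=O(N^{-1/4})$. We let $M$ groups of samples evaluate the $M$ functions
$$\rho_\ell(\tau)=\big(1+(\tau+\tau_0+\ell)^2\big)^{-1/2},\qquad\ell=1,\dots,M,$$
in a single layer.

The $2^M$ products of subsets of these functions are linearly independent, because continuation around a branch point of $\rho_\ell$ changes the sign of $\rho_\ell$ alone. They are analytic, so their Wronskian is not identically zero. Fix $\tau_0$ so that it is nonzero at $\tau=0$. The products can then match any $2^M$ initial Taylor coefficients. Thus there is a fixed multilinear polynomial $\Psi$ with
$$\Psi(\rho_1(\tau),\dots,\rho_M(\tau))=\sqrt{1+\tau}+O\big(|\tau|^{2^M}\big).\tag3$$

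The layers are as follows.

- **One layer** shares $[1:t:\hat c]$.
- **$2j$ layers** compute the one-hot vector $v\in\{0,1\}^M$ of the interval containing $x$, where the line is cut at $-1+2i/M$ for $0<i<M$. We start from $v=(1)$ and bisect $j$ times. The next cut point $\mu$ is linear in the current $v$, so $h=x-\mu$ gives a sign $b=\pm1$. Then $h=(v,1+b)$ gives $v$ if $b=-1$ and $v/\sqrt5$ if $b=1$. Hence $v\mathbf 1\{b=1\}$ and $v\mathbf 1\{b=-1\}$ are registers, and together they form the next one-hot vector. At the end, the label $\ell=\sum_i i\,v_i$ is a register. By regularity, every count $N_\ell=\langle v_\ell\rangle$ is positive.
- **One layer** takes $h=(\hat c^2,\ 1-t^2-\hat c^2+(\tau_0+\ell)\hat c^2)$. Its first output $\rho$ equals $\rho_\ell(\tau)$ in the rows with label $\ell$.
- **One layer** multiplies entries of $[1:t:\hat c]$ by $\langle e\rangle$, $\langle v_\ell\rangle$ and $\langle v_\ell\rho\rangle$ to share
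$$[1:t:\hat c:N_1:\dots:N_M:N_1\rho_1:\dots:N_M\rho_M].$$
- **$j$ layers** form $h=\big(\prod_\ell N_\ell\big)(\hat c\,\Psi,\ t)$. Its entries are polynomials of degree at most $M+1\le3^j$ in the shared quantities. The $i$-th of these layers, for $i<j$, shares all monomials of degree at most $3^i$. The last one forms $h$.

The total depth is $7+1+2j+1+1+j=3j+10$. By (3), the last normalized vector is within $O(N^{-2^M/4})$ of $\mathbf t$.

### 3.5 Model output

We output twice the second entry of the last normalized vector in the query row. This takes a single output weight $2/\sqrt{D/2}$. So $B=2\sqrt2$, and $|F|\le2$ on every prompt.

Suppose that the $x_n$ are i.i.d. with a density bounded below on $[-1,1]$, that $u$ has a density, and that $y_n\ne0$ almost surely. A union bound over a grid of intervals shows that the prompt is irregular with probability at most $Ne^{-\Omega(N^{1/4})}$. We have proved the following.

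**Theorem 1.** *There are unmasked transformers with $\varepsilon_l=0$, $B=2\sqrt2$ and all weights independent of $N$, such that:*

*(a) for each $j\ge0$, one has $L=j+7$, $D=O(L)$, $K=O(1)$ and $\mathcal E_N=O(N^{-2^j/2})$;*

*(b) for each $j\ge1$, one has $L=3j+10$, $D,K\le2^{2^{O(L)}}$ and $\mathcal E_N=O(N^{-2^{2^j}/2})$.*

*The same weights achieve these rates for every prompt distribution satisfying the three conditions just stated. The constants in the rates depend on $j$ and on the lower bound for the density.*

### 3.6 Discussion

The constructions of [9, 10] keep the last normalized vector on a short, almost straight arc and magnify it with a large output weight. Ours uses an arc of constant length and finds the right point on it among the samples.

It needs no knowledge of the input variance, no linear relation between $x$ and $y$, and no agreement between the distributions of $u$ and $x$. On regular prompts, the convention $\mathrm{LN}(0)=0$ is used only to find the query row. If the prompt has a column marking that row, the first two layers can be dropped.

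## 4 Lower bounds

We return to the Gaussian prompts of Section 2.2 and start with three observations.

First, $\pi_0:=\inf_N\Pr(|\hat y|\le1)$ is positive. Each of these probabilities is positive, and $\hat y\to\theta_0+\theta_1u$ in probability. Thus
$$\Pr(|F-\hat y|<\eta)\le\pi_0/2\quad\Longrightarrow\quad\mathcal E_N\ge\pi_0\eta^2/2.\tag4$$

Second, $\beta$ is $\theta_1$ plus an independent term, so its density is at most $1$.

Third, it suffices to bound the probability in (4) uniformly over positive $\varepsilon_1,\dots,\varepsilon_L$. To reach zero values, let the corresponding $\varepsilon_l$ tend to zero one at a time, in increasing order of $l$. The later layers are still continuous at each step, so $F$ converges pointwise, and Fatou's lemma preserves the bound. From now on all $\varepsilon_l>0$.

### 4.1 Nested square roots

A *tower* of length $k$ over a real vector $v$ is a list of polynomials $q_i(v,r_1,\dots,r_{i-1})$ for $i=1,\dots,k$. We call $v$ *admissible* if every $q_i(v,\cdot)$ is positive at all real arguments. For admissible $v$, each sign vector $\varsigma\in\{\pm1\}^k$ defines a *branch*
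$$r_i^\varsigma=\varsigma_i\,q_i(v,r_1^\varsigma,\dots,r_{i-1}^\varsigma)^{-1/2}.$$
We write $r^+$ for the branch with all signs positive.

**Lemma 1.** *Let a polynomial $p(v,r)$ have degree at most $d\ge1$ in each variable, and let the $q_i$ have degree at most $d'$ in each variable. Then there are polynomials $\Pi_0(v)$ and $\Pi(v,t)$, of degree at most $d(d'+2)^k$ in each variable, such that for all admissible $v$,*
$$\Pi_0(v)\ne0,\qquad\Pi(v,t)=\Pi_0(v)\prod_\varsigma\big(t-p(v,r^\varsigma)\big).$$

*Proof.* Start from the fraction $(t-p)/1$. Replace its numerator and its denominator by the rule $g\mapsto q_k^d\,g(r_k)\,g(-r_k)$, and substitute $r_k^2=1/q_k$. This takes the product over the last sign. The results are polynomials free of $r_k$, of degree at most $d(d'+2)$ in each variable. For admissible $v$, the denominator is nonzero at all real $r_1,\dots,r_{k-1}$. Repeat for $r_{k-1},\dots,r_1$ with the updated degree bound. ∎

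The next lemma says that a function which is bounded on all branches cannot follow a line closely. We use the Remez inequality [17]: if $g$ is a polynomial of degree at most $\Delta$ and $E$ is a subset of positive measure of an interval $I$, then
$$\sup_I|g|\le(4|I|/|E|)^\Delta\sup_E|g|.$$

**Lemma 2.** *In Lemma 1, let $v=u$ be a scalar, with every real $u$ admissible. Suppose that $|p(u,r^\varsigma)|\le B'$ for all $u$ and $\varsigma$, where $B'\ge1$. Put $\Delta=2d(d'+2)^k$. For $T\ge1$, $|\alpha|\ge1/T$, $\gamma\in\mathbb R$ and $0<\eta\le1$, the set*
$$E=\{u\in[-T,T]:|p(u,r^+)-\alpha u-\gamma|\le\eta\}$$
*has measure at most $4000\,TB'^2\eta^{1/\Delta}$.*

*Proof.* Assume $|E|>0$. The polynomial $\Pi_1(u)=\Pi(u,\alpha u+\gamma)$ has degree at most $\Delta$. On $E$ we have $|\alpha u+\gamma|\le2B'$. Since $2^k\le\Delta$, it follows that $|\Pi_1|\le\eta(3B')^\Delta|\Pi_0|$ on $E$.

Let $X=5B'T$. For $u\ge X$, comparison with a point of $E$ gives $|\alpha u+\gamma|\ge3B'-1\ge B'+1$. So $|\Pi_0|\le|\Pi_1|$ on $[X,2X]$. Applying the Remez inequality twice on $I=[-2X,2X]$ gives
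$$\sup_I|\Pi_0|\le16^\Delta\sup_I|\Pi_1|\le\Big(\frac{256X}{|E|}\Big)^\Delta\eta\,(3B')^\Delta\sup_I|\Pi_0|.$$
Since $\Pi_0\neq0$, the claim follows. ∎

To apply this to a transformer, we treat the factor $(|h^\circ|^2/D+\varepsilon_l)^{-1/2}$ of each row and layer as a variable $r_i$, ordered by layer. The entries of $Q_l$ become polynomials in $u$ and the variables of earlier layers. Their degrees satisfy $d_{l+1}\le3d_l+1$. We thus get a tower with $d,d'=2^{O(L)}$, whatever $D$ and $K$ are. Every $u$ is admissible, and on every branch the normalized entries are at most $\sqrt D$ in absolute value.

### 4.2 Masked transformer

Fix the samples. With the mask, the sample rows do not depend on $u$. Hence
$$F=au+\text{const}+p(u,r^+),$$
where $a$ is determined by the input and output weights, the tower has length $L$, and $|p|\le LB$ on all branches. Apply Lemma 2 with $\alpha=\beta-a$ whenever $|\alpha|\ge1/T$. Averaging over the samples gives
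$$\Pr(|F-\hat y|<\eta)\le\Pr(|u|>T)+\frac2T+4000\,T(LB)^2\eta^{1/\Delta},$$
where $\Delta$ depends only on $L$. Choose $T$ large, then $\eta$ small, and use (4).

**Theorem 2.** *For all $L$ and $B_0$ there is $c=c(L,B_0,\sigma)>0$ such that, for every $N\ge2$, every masked transformer of depth $L$ with $B\le B_0$ has $\mathcal E_N\ge c$.*

### 4.3 Compression of a long prompt

Without the mask, the tower has length $(N+1)L$, and $\Delta$ is exponential in $N$. We remove this dependence by shortening the prompt.

Put $J=3^{L+2}$. Consider a tower of length $L$ over $z=(x,y)$, of degree at most two in each variable, for which every $z\in\mathbb R^2$ is admissible. Its *feature map* $\varphi:\mathbb R^2\to\mathbb R^J$ lists all monomials in $x,y,r_1^+(z),\dots,r_L^+(z)$ of degree at most two in each variable. A *weighted prompt* $(\zeta,w)$ consists of points $\zeta_i\in\mathbb R^2$ with real weights $w_i$, which may be negative.

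**Lemma 3.** *There are integers $n_0,b=2^{O(L)}$, events $G_N$ determined by $z_1,\dots,z_N$ with $\Pr(G_N)\to1$, and probability distributions $\nu_N$ on weighted prompts with $n_0$ points and $\|w\|_1\le N^2$, with the following property. For $N\ge N_0(L,\sigma)$, every feature map $\varphi$ and every Borel function $\psi\ge0$ satisfy*
$$\mathbb E\Big[\mathbf 1_{G_N}\,\psi\Big(\sum_{n=1}^N\varphi(z_n)\Big)\Big]\le N^b\,\mathbb E_{\nu_N}\,\psi\Big(\sum_{i=1}^{n_0}w_i\varphi(\zeta_i)\Big).$$

The proof is in Appendices A and B. The essential point is that $G_N$ and $\nu_N$ do not depend on $\varphi$.

### 4.4 Unmasked transformer

**Symmetrization.** Averaging $F$ over all orderings of the samples amounts to averaging the output weights of the sample rows. This does not increase $B$, and by Jensen's inequality it does not increase $\mathcal E_N$. So we may assume that all sample rows have the same output weights.

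**Freezing the sums.** Fix $u$. Let $m=(m_0,\dots,m_{L+1})$ consist of the following sums over $n\le N$:
$$m_0=\sum P[n,:]^\top P[n,:],\qquad m_l=\sum Q_l[n,:]^\top Q_l[n,:]\quad(1\le l\le L),\qquad m_{L+1}=\sum Q_{L+1}[n,:].$$

Now give $m$ an arbitrary value. We can run the query row by using $m_l$ plus its own contribution in place of $Q_l^\top Q_l$. This defines $F$ as a continuous function of $(m,u)$. With the same matrices we can run a sample row starting from any $z$. Let $\Gamma(z;m)$ be its contribution to the sums above.

The map $\Gamma$ is continuous, and its $l$-th block depends on $m$ only through $m_0,\dots,m_{l-1}$. The actual $m$ is therefore the unique solution of
$$m=\sum_{n\le N}\Gamma(z_n;m).\tag5$$
For a weighted prompt, we define $m(\zeta,w)$ in the same way by $m=\sum_iw_i\Gamma(\zeta_i;m)$.

With $m$ frozen, layer $l$ updates a sample row by $\mathbf q\mapsto\mathbf q+r_l\,\mathbf qA_l$. Here $A_l$ is a fixed matrix and $r_l=(|\mathbf qA_l|^2/D+\varepsilon_l)^{-1/2}$. By induction, $\mathbf q$ has degree at most one in each of $x,y,r_1,\dots,r_L$. Hence $\Gamma(\cdot\,;m)$ is a linear image of a feature map.

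**Unfreezing.** Add a centered Gaussian vector with covariance $\lambda^2I$ and density $g_\lambda$ to the right-hand side of (5). Conditioning block by block shows that, given the samples, the solution has density
$$m\mapsto g_\lambda\Big(m-\sum_n\Gamma(z_n;m)\Big).$$
The corresponding formula holds for weighted prompts.

At each fixed $m$, Lemma 3 compares the expectations of these two densities. Integrate that inequality against a bounded continuous nonnegative function of $m$, and let $\lambda\to0$. The noisy solutions converge to the noiseless ones. Taking an increasing limit of such functions, we get, for every open set $\mathcal O$,
$$\Pr(G_N,\ m\in\mathcal O\mid u)\le N^b\,\nu_N\big(m(\zeta,w)\in\mathcal O\big).\tag6$$

**Varying the query.** Let $a$ be the coefficient of $u$ that reaches $F$ through the skip connections. By (1), $\hat y$ and $\beta$ are functions of $m_0$ and $u$. Apply (6) to the open set $\mathcal O_u$ on which the denominator of (1) is positive, $|\beta-a|>1/N$ and $|F-\hat y|<\eta$.

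For a fixed weighted prompt, $m_0$ does not depend on $u$. So
$$F-\hat y=p(u,r^+)-(\beta-a)u-\gamma$$
with constant $\beta$ and $\gamma$, where $p$ collects the normalized terms. On all branches $|p|\le LBN^2$. The tower now has length $(n_0+1)L=2^{O(L)}$, so Lemma 2 applies with $T=N$ and $\Delta=2^{2^{O(L)}}$.

Integrate (6) over $u\in[-N,N]$, and exchange this integral with the one over $\nu_N$. We obtain
$$\Pr(|F-\hat y|<\eta)\le\Pr(G_N^c)+\Pr(|u|>N)+\frac2N+4000\,L^2B^2N^{b+5}\eta^{1/\Delta}.$$
For $\eta=(NB)^{-(b+6)\Delta}$, the right-hand side tends to zero uniformly over the transformers considered. Together with (4), this proves the main lower bound.

**Theorem 3.** *There is $\kappa_L=2^{2^{O(L)}}$ such that, for $N\ge N_0(L,\sigma)$, every unmasked transformer of depth $L$, with any width, number of heads and weights, satisfies*
$$\mathcal E_N\ge(NB)^{-\kappa_L}.$$

By Theorems 1 and 3, the least depth at which $\mathcal E_N=O(N^{-\kappa})$ is attainable with fixed weights is $\Theta(\log\log\kappa)$ as $\kappa\to\infty$. This order does not change if the width and weights may depend on $N$, subject to $B\le N^p$ for a fixed $p$.

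## 5 Conclusion and future work

For least squares predictions in a bounded range, one transformer with the architecture of [9] can reach any prescribed polynomial rate on long random prompts without growing weights. On Gaussian prompts, the best exponent is doubly exponential in the depth, and masking the query rules out convergence at bounded depth and bounded $B$. The following questions remain open.

- The constants in the top exponents of Theorems 1(b) and 3 do not match.
- At width $O(L)$, we obtain only a singly exponential exponent. We do not know whether this is optimal.
- The construction is asymptotic and assumes exact arithmetic and $\varepsilon_l=0$. We have not studied finite precision, or whether training with an $\ell_1$ penalty finds this mechanism.

## Appendix A. General position of the samples

The *tangents* of a point $z$ are $\partial_x\varphi(z)$ and $\partial_y\varphi(z)$. For either partial derivative $\partial$,
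$$\partial r_l=-\tfrac12r_l^3\Big(\partial q_l+\sum_{i<l}\frac{\partial q_l}{\partial r_i}\,\partial r_i\Big).$$
So the entries of the tangents are polynomials in $z$, $r^+(z)$ and the coefficients of the tower. Their degree is at most $2L+3$ in each of $x,y,r_1,\dots,r_L$.

A *block* is a list of $2J$ samples with distinct indices, viewed as a point of $\mathbb R^{4J}$. Its tangents form a $J\times4J$ matrix whose minors are analytic functions on $\mathbb R^{4J}$. Put $\delta=N^{-7J^2}$. A block is *stable* for $\varphi$ if, on the closed ball of radius $\delta$ around it, every minor that is not identically zero has no zero and varies by a factor of at most $C$.

**Lemma 4.** *For a suitable $C$, there are events $G_N$ with $\Pr(G_N)\to1$ on which all samples lie in $[-N,N]^2$ and, for every feature map, any $J$ disjoint blocks include a stable one.*

*Proof.* Let $\omega$ be the coefficient vector of the tower. It has $\sum_{l=1}^L3^{l+1}<J$ entries. Apply Lemma 1 with $v=(\omega,\zeta)$, where $\zeta\in\mathbb R^{4J}$. Each minor $g$ satisfies an equation
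$$\sum_ia_i(\omega,\zeta)\,g^i=0\tag7$$
whose leading coefficient does not vanish. The finitely many polynomials $a_i$, over all minors, depend only on $L$. Let $\mathcal A_\omega(\zeta)$ be the product of those $a_i(\omega,\cdot)$ that are not identically zero.

*A block at distance more than $2\delta$ from the complex zeros of $\mathcal A_\omega$ is stable.* Factoring along lines through the block shows that each nonzero $a_i(\omega,\cdot)$ has no zero on the ball and varies there by a factor of at most $C$.

Let $g\not\equiv0$. By analyticity, we may cancel the lowest power of $g$ that occurs in (7). The new constant term has no zero on the ball, so neither does $g$. At each point of the ball, the two largest terms of (7) are within a factor $C$ of each other in absolute value. Hence $\log|g|$ takes its values in a fixed union of at most $C$ intervals of length at most $C$. The ball is connected, so the oscillation of $\log|g|$ is bounded by a constant.

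*It is unlikely that $J$ disjoint blocks all fail this condition.* Let $\mathcal A$ be any product of some of the $a_i$. The complex tuples $(\omega,\zeta^1,\dots,\zeta^J)$ with $\mathcal A(\omega,\cdot)\not\equiv0$ and $\mathcal A(\omega,\zeta^i)=0$ for all $i$ form a constructible set of dimension less than
$$J+J(4J-1)=4J^2.$$
Project away $\omega$ and take the union over the finitely many $\mathcal A$. We obtain a nonzero polynomial $\mathcal P$ on $\mathbb C^{4J^2}$, depending only on $L$, that vanishes whenever $\zeta^1,\dots,\zeta^J$ are zeros of a common $\mathcal A_\omega$.

Let $G_N$ be the event that all samples lie in $[-N,N]^2$ and that every list of $J$ disjoint blocks is at distance more than $2\sqrt J\delta$ from the complex zeros of $\mathcal P$. The conclusion of the lemma holds on $G_N$.

It remains to estimate $\Pr(G_N)$. Suppose that $\mathcal P(\xi)\ne0$, and that $|\partial_if(\xi)|\le\Lambda|f(\xi)|$ for all $i$ and all partial derivatives $f$ of $\mathcal P$, including $\mathcal P$ itself. Taylor's formula gives, for complex $\xi'$,
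$$|\mathcal P(\xi+\xi')-\mathcal P(\xi)|\le|\mathcal P(\xi)|\,\big(e^{\Lambda\|\xi'\|_1}-1\big).$$
So $\mathcal P$ has no zero within $\ell_1$ distance $1/(2\Lambda)$ of $\xi$.

On a line parallel to the $i$-th axis, $|\partial_if|>\Lambda|f|$ can hold only within distance $(\deg f)/\Lambda$ of one of at most $\deg f$ roots. Take $\Lambda=1/(C\delta)$. Then the points of $[-N,N]^{4J^2}$ within $2\sqrt J\delta$ of a complex zero of $\mathcal P$ have volume at most $C\delta N^{4J^2}$.

Given $(\theta_0,\theta_1)$, the samples are independent with density at most $1/(2\pi\sigma)$. There are at most $N^{2J^2}$ lists of blocks, so the second requirement of $G_N$ fails inside the cube with probability at most $C\delta N^{6J^2}\to0$. The probability that some sample leaves $[-N,N]^2$ is $O(1/N)$ by Chebyshev's inequality. ∎

## Appendix B. Proof of Lemma 3

We use two standard facts.

**(F1)** The complement of a real plane algebraic curve of degree $d$ has $O(d^2)$ connected components [18].

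**(F2)** The members of a fixed semialgebraic family have a bounded number of connected components. If a member lies in a ball of radius $R$, then any two points of one component are joined within it by a path of length $O(R)$. Both constants depend only on the family [19, Chapter 4].

Let $G_N$ be as in Lemma 4. Let $\nu_N$ choose $\zeta$ uniformly from $[-2N,2N]^{2n_0}$. Independently, let it choose $w$ uniformly among the vectors whose entries are multiples of $\delta/N^2$ and which satisfy $\sum_iw_i=N$ and $\|w\|_1\le N^2$. The number $n_0$ is fixed in Section B.2.

Fix $\varphi$. Choose coordinates of $\varphi$ that form a basis of their span modulo constant functions. The remaining coordinates are affine functions of these. Both sums in Lemma 3 have total weight $N$, so we may discard the remaining coordinates. Then $\varphi$ takes values in $\mathbb R^{J'}$ with $J'\le J$, and its tangents over all points of the plane span $\mathbb R^{J'}$.

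We will rewrite most of the sum using a few samples with rounded weights, and cancel the rounding error by moving a few other samples.

### B.1 Selection of the samples to be moved

Among the tangents of all samples, choose $J'$ with the largest absolute determinant. Remove a group of $J$ samples that contains their base points. Repeat on the remaining samples until there are $2J$ groups, breaking ties by a fixed rule.

Pairing consecutive groups gives $J$ disjoint blocks. On $G_N$, one of them, say $(S,S')$, is stable. Let $A$ and $A'$ be the matrices of the tangents chosen for $S$ and $S'$. Let $\mathcal R$ be the set of samples that remain just after $S$ is removed.

Since the tangents span $\mathbb R^{J'}$, each half of the block has a $J'\times J'$ minor that is not identically zero. By stability and maximality, $A$ and $A'$ are invertible. By Cramer's rule and maximality, the entries of $A^{-1}A'$ are at most $1$ in absolute value, and
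$$\|A'^{-1}\partial\varphi(z_n)\|_\infty\le1\quad\text{for both tangents of every }n\in\mathcal R.\tag8$$

Each column of $A$ is a derivative with respect to one coordinate of a sample in $S$. Let $\xi\in\mathbb R^{J'}$ collect these coordinates. Then $\Phi(\xi)=\sum_{n\in S}\varphi(z_n)$ has Jacobian matrix $A(\xi)$. Stability and Cramer's rule give, for $|\xi'-\xi|\le\delta$,
$$0<|\det A(\xi')|\le C|\det A(\xi)|,\qquad\|A(\xi')^{-1}A'\|\le C.\tag9$$

The selection of groups, tangents and block has at most $CN^{2J^2}$ outcomes. Fix one outcome, and fix all sample coordinates other than $\xi$. Let $\mathcal X$ be the set of $\xi$ for which $G_N$ holds and the selection has this outcome. We may assume that $\mathcal X$ is nonempty. Then (8) holds, and it does not involve $\xi$.

### B.2 Rounding of the other samples

Let $U$ be the open set of $z\in(-2N,2N)^2$ at which $\|A'^{-1}\partial\varphi(z)\|_\infty<2$ for both tangents. By (8), it contains all samples of $\mathcal R$.

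At a boundary point of $U$ inside the square, some entry of $A'^{-1}\partial\varphi$ equals $\pm2$. Each of the $4J'$ differences between an entry and $\pm2$ is analytic and is nonzero on $U$. Apply Lemma 1 to such a difference and cancel the lowest power of $t$. This shows that its zeros lie on an algebraic curve of degree $2^{O(L)}$.

Thus the whole boundary of $U$ lies on a curve of degree $2^{O(L)}$. Every component of $U$ contains a component of the complement of that curve. By (F1), $U$ has $2^{O(L)}$ components.

In each component that contains samples of $\mathcal R$, choose one of them as a representative. For $n\in\mathcal R$, let $\mathbf d_n$ be $\varphi(z_n)$ minus the value of $\varphi$ at its representative. Integrating along a path given by (F2) yields
$$|A'^{-1}\mathbf d_n|\le CN.$$

Among the $\mathbf d_n$, choose a basis of their span with maximal volume. Every $\mathbf d_n$ has coefficients in $[-1,1]$ in this basis, so their sum has coefficients in $[-N,N]$. Round the latter to multiples of $\delta/N^2$. Keeping the groups removed before $S$ with weight $1$, we obtain
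$$\sum_{n\notin S}\varphi(z_n)=Y+\mathbf e,\qquad Y=\sum_{n\in I}w_n\varphi(z_n),\qquad|A'^{-1}\mathbf e|\le C\delta/N.\tag{10}$$

Here $I$ consists of the earlier groups, the representatives and at most $J$ further samples. So $|I|+J\le n_0$ for some $n_0=2^{O(L)}$. The $w_n$, together with weight $1$ on each sample of $S$, are multiples of $\delta/N^2$. They sum to $N$, and their $\ell_1$ norm is at most $N+2J(N+1)\le N^2$. After padding with zeros, they form a weight vector allowed by $\nu_N$.

### B.3 Cancellation of the rounding error

For $\xi\in\mathcal X$, follow the vector field $A(\cdot)^{-1}\mathbf e$ for unit time. By (9) and (10), its speed on the ball of radius $\delta$ around $\xi$ is at most $C\delta/N$. For large $N$, the path therefore stays in that ball. Its endpoint $\xi'\in[-2N,2N]^{J'}$ satisfies
$$\Phi(\xi')=\Phi(\xi)+\mathbf e,\qquad|\det A(\xi)|^{-1}\le C\,|\det A(\xi')|^{-1}.$$

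By (F2), each value of $\Phi$ has at most $C$ preimages at which $A$ is invertible, since these preimages are isolated. Hence, for every $v\in\mathbb R^{J'}$,
$$\sum_{\xi\in\mathcal X:\ \Phi(\xi)+\mathbf e=v}|\det A(\xi)|^{-1}\le C\sum_{\xi':\ \Phi(\xi')=v}|\det A(\xi')|^{-1},$$
where the second sum runs over points of $[-2N,2N]^{J'}$ at which $A$ is invertible. Multiply by $\psi(v+Y)$ and integrate over $v$. The change of variables formula gives
$$\int_{\mathcal X}\psi\Big(\sum_{n=1}^N\varphi(z_n)\Big)\,d\xi\le C\int_{[-2N,2N]^{J'}}\psi\big(\Phi(\xi')+Y\big)\,d\xi'.\tag{11}$$

### B.4 Integration over the samples

Condition on $(\theta_0,\theta_1)$, so that the samples are independent with density at most $C$. Bound the densities of the samples in $S$ by $C$, and apply (11).

The pair $(I,w)$ depends on the other samples, so we bound the right-hand side of (11) by its sum over all allowed pairs. Each term then involves only the samples in $I\cup S$, which range within $[-2N,2N]^2$. Bound the densities of the samples in $I$ by $C$, and integrate out the rest. Each term is at most
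$$C\int_{[-2N,2N]^{2n_0}}\psi\Big(\sum_iw_i\varphi(\zeta_i)\Big)\,d\zeta.$$

The number of selection outcomes, the number of pairs $(I,w)$, the number of allowed weight vectors and the volume $(4N)^{2n_0}$ are all at most $N^{2^{O(L)}}$ for large $N$. Summing over outcomes and pairs, and averaging over $(\theta_0,\theta_1)$, proves Lemma 3. ∎

## References

[1] T. Brown et al. Language models are few-shot learners. NeurIPS, 2020.

[2] S. Garg, D. Tsipras, P. Liang, G. Valiant. What can transformers learn in-context? A case study of simple function classes. NeurIPS, 2022.

[3] J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.

[4] R. Zhang, S. Frei, P. Bartlett. Trained transformers learn linear models in-context. JMLR, 2024.

[5] Y. Bai, F. Chen, H. Wang, C. Xiong, S. Mei. Transformers as statisticians: provable in-context learning with in-context algorithm selection. arXiv:2306.04637.

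[6] D. Fu et al. Transformers learn to achieve second-order convergence rates for in-context linear regression. arXiv:2310.17086.

[7] A. Giannou, L. Yang, T. Wang, D. Papailiopoulos, J. D. Lee. How well can transformers emulate in-context Newton's method? arXiv:2403.03183.

[8] E. Akyürek et al. What learning algorithm is in-context learning? Investigations with linear models. arXiv:2211.15661.

[9] K. Hagiwara. In-context learning of closed form solution to simple linear regression task using transformer with linear self-attention. arXiv:2607.15819.

[10] K. Hagiwara. In-context learning of solution to simple linear regression task using transformer with masked linear self-attention. arXiv:2611.02817.

[11] A. Shaffy, M. Dhakal, S. Shrestha, K. W. Ross. Counting with attention and LayerNorm: norm scaling and representation geometry. arXiv:2610.16653.

[12] T. Nagler. Statistical foundations of prior-data fitted networks. arXiv:2305.11097.

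[13] D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. ACM National Conference, 1968.

[14] A. Abedsoltan, A. Radhakrishnan, J. Wu, M. Belkin. Context-scaling versus task-scaling in in-context learning. arXiv:2410.12783.

[15] D. Chiang, P. Cholak. Overcoming a theoretical limitation of self-attention. ACL, 2022.

[16] O. Naim, J. Bolte, N. Asher. Why transformers struggle with distribution-independent in-context learning. arXiv:2502.03503.

[17] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[18] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc. 133, 1968.

[19] Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer, 2004.
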